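# Dynamic Data Placement in Arbitrary Networks: A Constant-Factor Approximation with Larger Caches, and Hardness without Them

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to replicate, move and delete unit-length objects in a metric network of caches so as to serve a known sequence of reads and writes at least cost. Each object starts with one copy. This is the offline version of distributed paging, and the dynamic counterpart of the data placement problem of Baev and Rajaraman.

We give a randomized polynomial-time algorithm whose cost is within an absolute constant of the optimum. It stores $O(s+\log(nT))$ objects in a cache of size $s$, where $n$ is the number of nodes and $T$ the number of requests. For caches of size at least $\log(nT)$, a constant factor in space therefore yields a constant factor in cost.

We also show that, unlike in the static problem, extra space is necessary. If cache sizes must be respected, every constant ratio is NP-hard to achieve, and a ratio of $(\log n)^{1/2-\varepsilon}$ would put NP in quasi-polynomial time. Both bounds hold with reads only and with caches of size at least $\log(nT)$.

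## 1 Introduction

Caches that serve each other's requests must decide which objects to hold, and must revise that decision as demand changes. Baev and Rajaraman [3] treated the first task. For fixed demands in an arbitrary metric, they find a placement within a constant factor of the optimum that respects every cache size. For changing demands they suggest recomputing the placement periodically, and they extend their algorithm to charge for one transition. Their guarantee does not extend to a sequence of transitions, since a copy deleted cheaply now may be expensive to restore later.

The problem of optimizing the whole sequence is known as constrained file allocation, or distributed paging [6, 2]. Awerbuch, Bartal and Fiat [2] gave an online algorithm for general networks that loses polylogarithmic factors in both cost and space. Baev and Rajaraman contrast their own result with this bound, but they compete only with static placements. We ask whether a constant factor is attainable against the best dynamic schedule, and whether it needs extra space.

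**Overview of the model.** Objects have unit length and distances form a metric. A read contacts the nearest copy, and a write updates all copies along a Steiner tree. Transferring an object costs $D\ge1$ times as much as sending a request over the same distance. Deletions are free, but every object must keep a copy. The requests are known in advance, and each object initially has exactly one copy.

**Overview of our results.** Our main result (Theorem 4) is a randomized polynomial-time algorithm with cost $O(\mathrm{OPT})$ that stores $O(\mathit{Size}(i)+\log(nT))$ objects at node $i$. Here OPT is the cost of the best schedule that respects the original sizes. The constants do not depend on the network, on $D$, or on the number of objects.

Its core is a constant-factor approximation for a single object when storage has arbitrary prices that vary with place and time (Theorems 2 and 3). The obstacle is sharing. One transfer can leave copies at many nodes along its way, and ignoring this can lose a logarithmic factor. Transfers must therefore be synchronized, and the copies they leave must survive until they are read. We solve the first problem by rounding a linear program in which stored copies act as relays. For the second, we show that the resulting tree is essentially one-dimensional wherever its length cannot pay for a direct repair. What remains is a geometric covering problem.

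Section 3 shows that the extra space cannot be removed (Theorem 1). With exact cache sizes, a ratio of $\gamma D$ is NP-hard for every fixed $D$, where $\gamma>0$ is an absolute constant. When $D$ is part of the input, a ratio of $(\log n)^{1/2-\varepsilon}$ is impossible unless NP has quasi-polynomial-time algorithms. On the same instances, Theorem 4 attains a constant ratio with a constant factor more space.

**Related work.** The static ratio of 20.5 in [3] was improved to 10 [4], to 8 [20], to 7.081 without placement costs [16], and recently to $1+2e$ [10]. Static placement in hierarchical networks is solvable exactly [14], and static models with writes have constant-factor approximations [4, 15]. For changing demands without capacities, online file allocation has competitive ratio $\Theta(\log n)$ [6, 1]. With capacities in general networks, we know of no earlier published constant-factor offline guarantee, and no super-constant hardness result.

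Several of our tools come from other problems.

- Marking requests with probability $1/D$ follows the sampling method of Gupta, Kumar and Roughgarden [12].
- Median time windows were used for inventory routing by Nagarajan and Shi [18]. Section 4.3 adapts the "sow and reap" rounding of Bosman and Olver [7], which loses a doubly logarithmic factor in that problem. We lose only a constant because a stored copy can serve as a source.
- We use arborescence packing [5, 19], quasi-uniform sampling [21, 9], and the ellipsoid method with an approximate oracle [8].
- Lemma 4.6 is an elementary statement in the spirit of Jones's traveling salesman theorem [13]. The network of Section 3 resembles Laakso's spaces [17].

## 2 Problem definition

The network $\mathcal N$ has $n$ nodes and a metric $d$, with distinct nodes at positive distance. Node $i$ has a cache of integer size $\mathit{Size}(i)\ge0$. We are given a set $\Psi$ of objects, an integer $D\ge1$, and an initial placement that respects the sizes and has one copy of each object. Request $t\in\{1,\dots,T\}$ is a read or a write of one object, issued at node $v_t$.

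A *schedule* gives each object $\alpha$ a nonempty set $A_t(\alpha)\subseteq\mathcal N$ of locations at each time $t$, where $A_0(\alpha)$ is its initial location. We scale costs so that a transfer costs one per unit distance. The cost of a schedule is the sum of the following terms.

- For each $t\ge1$ and each $\alpha$, the *transfer cost* is the least length of an edge set that connects every node of $A_t(\alpha)$ to some node of $A_{t-1}(\alpha)$.
- A read of $\alpha$ at time $t$ costs $d(v_t,A_t(\alpha))/D$.
- A write of $\alpha$ at time $t$ costs $1/D$ times the least length of a tree connecting $\{v_t\}\cup A_t(\alpha)$.

The *load* of node $i$ at time $t$ is the number of objects $\alpha$ with $i\in A_t(\alpha)$. A schedule is *feasible* if no load exceeds the size of its node. OPT is the least cost of a feasible schedule.

Minimum spanning trees evaluate these costs within a factor of two. Replacing multicast transfers by point-to-point copying along tours also changes costs by at most a factor of two.

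## 3 Hardness of approximability

**Theorem 1.** *There is a constant $\gamma>0$ for which the following statements hold. They hold even if all requests are reads and all caches have the same size, which is at least $\log_2(nT)$.*

*(a) For every fixed $D$, it is NP-hard to approximate OPT within a factor $\gamma D$.*

*(b) Let $\varepsilon>0$ be fixed and let $D$ be part of the input. No polynomial-time algorithm finds a feasible schedule of cost at most $(\log n)^{1/2-\varepsilon}\,\mathrm{OPT}$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$. For randomized algorithms, replace DTIME by BPTIME.*

In our construction, an object with copies at a few sites at distance about $r$ must give up all but one of them. A correct choice costs about $r/D$ and a wrong choice costs about $r$. One initial transfer per object creates such choices at $D^2$ different scales.

**A packing problem.** Take a 3-CNF formula with $\nu$ variables and $\mu=5\nu/3$ clauses, in which each clause has three distinct variables and each variable occurs five times. For some constant $\eta\in(0,1)$, it is NP-hard to decide whether the formula is satisfiable or every assignment falsifies at least $\eta\mu$ clauses [11].

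Create $N=\nu+\mu$ *items*, each with a list of literals and an interval of *steps*. A variable lists its two literals and has the interval $\{1,\dots,\mu\}$. Clause $i$ lists its three literals and has the interval $\{i\}$. A *packing* of a set of items gives each of them a literal from its list, so that items sharing a step get different literals.

If the formula is satisfiable, all items can be packed: give each variable its false literal and each clause a true one. Conversely, a packing that omits $k$ items yields an assignment that falsifies at most $5k$ clauses. In the second case, therefore, every packing omits at least $\eta N/8$ items.

Each literal shares a list with at most 11 others. Color the literals with $1,\dots,12$ so that the literals of each list have distinct colors.

**The network.** Let $h=D^2$ and $\Lambda=32D$. All caches have size $c$, which is fixed below. Put $r_k=c\Lambda^{k-1}$ and $L=r_{h+1}$. The *main objects* are the vectors $\alpha\in[N]^h$.

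A *gadget* of level $k\in[h]$ is specified by two things:

- a group of $N$ main objects that agree in all entries except the $k$th, in which object $\alpha$ plays item $\alpha_k$;
- a position $X=(a+\frac12)r_{k+1}$, where $a$ is an integer with $0\le a<L/r_{k+1}$.

There is one gadget for each such choice. It has a node, called a *site*, for each literal. The site of a literal of color $\kappa$ has *coordinate* $X+\kappa r_k$. This is a multiple of $r_k$ but not of $r_{k+1}$.

There is one *home* node, with coordinate 0. The *track* of $\alpha$ is a path that starts at home. It visits, in order of coordinate, the sites on the list of $\alpha$'s item in every gadget containing $\alpha$. Its edge lengths are the differences of coordinates. Each site also has a pendant *twin* at distance 1, with the same coordinate. Distances are shortest-path distances in this graph.

The number of nodes satisfies $N^h\le n\le(N\Lambda)^h$ and does not depend on $c$. We set $c=n$. Initially the main objects are at home, and each twin holds $c$ *filler* objects of its own.

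**Lemma 3.1.** *Distinct sites of a gadget of level $k$ are at distance at least $r_k$.*

*Proof.* Consider a simple path of length less than $r_k$ from one of the sites $u$ to another. It avoids home. All level-$k$ sites on it have the coordinate of $u$, and hence its color.

Label each edge of the track of $\alpha$ with the item $\alpha_k$. Track edges that meet at a site of another level have equal labels. So consecutive level-$k$ sites on the path have literals that lie in one list and have one color. These literals are equal. The path therefore ends at the site of $u$'s literal, a contradiction. ∎

**The requests.** We process the gadgets one at a time, in nondecreasing order of level. Each has *checkpoints* $0,1,\dots,\mu$.

At a checkpoint, a main object is *waiting* at a site on its track in two cases: the site's gadget has not started, or it is the current gadget and the interval of the object's item begins after this checkpoint. At most six objects wait at a site. A checkpoint *requires* the following copies:

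- every filler at its twin;
- every waiting object at each site where it waits;
- at each site, enough fillers from its twin, taken in a fixed order, to fill the cache. The only exception is that at checkpoints $1,\dots,\mu$, each site of the current gadget has one free slot.

The checkpoint consists of $K=D^2N^hL+1$ repetitions of a list of reads, one read of each required copy from its required node. After checkpoint $i$ we issue a *probe* for each item whose interval ends at $i$. This is a single read of the item's object from the first site on its list. In total $T=n^{O(1)}$, so $c\ge\log_2(nT)$ for large formulas.

**Lemma 3.2.** *If the formula is satisfiable, then $\mathrm{OPT}\le3N^hL$.*

*Proof.* Send each main object along its track, leaving a copy at home and at every site. This costs at most $N^hL$. During each checkpoint and its probes, keep the home copies and the required copies. Also keep each item whose interval contains the current step at its packed site. That copy was waiting there before, so main objects need no further transfers. The packing property gives feasibility.

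The number of fillers required at a site never decreases, because the variable item stops waiting just when the free slot appears. Each filler is thus fetched at most once. There are at most $2N^hL/r_2$ sites, so fillers cost at most $N^hL$.

Level $k$ has $N^hL/r_{k+1}$ probes, each costing at most $11r_k/D$. All probes together cost at most $11hN^hL/(\Lambda D)\le N^hL$. ∎

**Lemma 3.3.** *If every assignment falsifies at least $\eta\mu$ clauses, then $\mathrm{OPT}\ge\eta DN^hL/256$.*

*Proof.* Consider a feasible schedule of cost at most $DN^hL$; otherwise there is nothing to prove. Every nonzero cost is at least $1/D$, so each checkpoint has a repetition of cost zero. No copy is created during that repetition. The placement at its first read therefore contains all required copies. Call this placement the *snapshot* of the checkpoint.

Fix a gadget of level $k$ and position $X$. Charge each item the cost of its probe, plus the transfer costs of its object between snapshot 0 and the probe. No cost is charged twice, within or across gadgets. Call an item *cheap* if its charge is less than $r_k$.

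Let $\alpha$ be the object of a cheap item. Its probe is served by a copy within distance $Dr_k$. Trace that copy back to snapshot 0, passing at each time to the nearest copy in the preceding placement. The trace has length less than $r_k$. Its coordinates thus differ from $X$ by less than $(D+13)r_k<r_{k+1}/2$.

This range of coordinates excludes home, all sites of higher levels, and the level-$k$ sites of other positions. Gadgets of lower levels are finished. So in a snapshot, every node in the range other than a site of the current gadget is filled with required objects different from $\alpha$. At each snapshot the trace is therefore at a site of the current gadget. By Lemma 3.1 it is always the same site $u$.

At snapshot 0 the site $u$ is full, so $\alpha$ is waiting there and $u$ is on its list. During the item's interval $\alpha$ is not waiting, so it occupies the one free slot of $u$. The cheap items thus form a packing, and at least $\eta N/8$ items are charged at least $r_k$.

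Level $k$ has $N^{h-1}L/r_{k+1}$ gadgets. Summing over the levels gives $h\eta N^hL/(8\Lambda)=\eta DN^hL/256$. ∎

*Proof of Theorem 1.* The two lemmas give a gap of $\eta D/768$. For fixed $D$ the construction has polynomial size, which proves (a). For (b), take $D=\lceil(\log N)^{1/\varepsilon}\rceil$. The size is then quasi-polynomial, and $\log n=O(D^{2+\varepsilon})$. Hence $(\log n)^{1/2-\varepsilon}=o(D)$. ∎

## 4 A constant-factor approximation algorithm for one read-only object

In this section prices take the place of capacities. Storing the object at node $i$ at time $t$ has a price $\lambda(i,t)>0$, and is forbidden if $\mathit{Size}(i)=0$.

The *space-time graph* $G$ has a vertex $(i,t)$ for each node $i$ and each $0\le t\le T$. We call $\tau(i,t)=t$ its *layer*. A horizontal edge of length $d(i,i')$ joins $(i,t)$ to $(i',t)$. If $\mathit{Size}(i)>0$, a vertical edge of length $\lambda(i,t)$ joins $(i,t-1)$ to $(i,t)$. A path is *forward* if its layer never decreases.

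We are given a root $p_0=(v_0,0)$, and a read at $p_j=(v_j,j)$ for each $j$ in a set $J\subseteq\{1,\dots,T\}$. A *plan* is a subgraph $S$ containing $p_0$ in which every vertex can be reached from $p_0$ by a forward path. Its cost is
$$\operatorname{len}(S)+\frac1D\sum_{j\in J}\operatorname{dist}(j,S),\qquad \operatorname{dist}(j,S)=\min\{d(v_j,i):(i,j)\in S\}.$$
Let $W^*$ be the least cost of a plan. The algorithm has six steps.

1. We observe that shortest paths in $G$ can be taken to be forward.
2. We mark a random set of reads and solve a linear program in which shared transfers start at marked reads.
3. We round it to a *skeleton*, a plan that serves the marked reads and a second random sample.
4. We show that the skeleton passes close to the fractional routes of the other reads.
5. We convert the linear program into a fractional cover of the reads by paths that extend the skeleton.
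6. We round this cover.

**Theorem 2.** *A randomized algorithm with polynomial expected running time finds a plan of expected cost $O(W^*)$.*

### 4.1 The space-time metric

Let $\delta$ be the shortest-path metric of $G$, ignoring directions. Note that $\delta((i,t),(i',t'))\ge d(i,i')$.

**Lemma 4.1.** *If $\tau(x)\le\tau(y)$, then there is a forward path from $x$ to $y$ of length $\delta(x,y)$.*

*Proof.* On a shortest path, keep the first edge that enters each of the layers $\tau(x)+1,\dots,\tau(y)$. These edges occur in this order. Replace each remaining portion by a horizontal edge. By the triangle inequality the length does not increase. ∎

### 4.2 A linear program with random depots

Mark each read independently with probability $1/D$, and let $M$ be the set of marked reads. The elements of $M\cup\{0\}$ are the *depots*. Put $w_j=1$ for $j\in M$ and $w_j=1/D$ otherwise.

A *route* for read $j$ consists of:

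- a depot $s<j$;
- a *sweep*, which is a walk in layer $s$ from $p_s$ to a vertex called the *anchor*;
- a *tail*, which is a forward path from the anchor to some vertex $(i,j)$.

The *span* of the route is the length of its tail plus $d(i,v_j)$.

The linear program chooses a capacity $z_e\ge0$ for each edge of $G$, and a probability distribution on routes for each read. For every $j$ and $e$, the expected number of times that the route of $j$ traverses $e$ must be at most $z_e$. The objective is to minimize
$$\sum_e\operatorname{len}(e)\,z_e+\sum_{j\in J}w_j\,\mathbb E[\text{span of the route of }j].$$
Each distribution is a unit flow through a copy of the depot layers followed by a forward-directed copy of $G$. The program thus has polynomial size, and its solution decomposes into polynomially many routes. Let $Z$ be its optimal value.

**Lemma 4.2.** $\mathbb E[Z]\le12W^*$.

*Proof.* Let $S^*$ be an optimal plan. We may take it to be a tree whose paths from the root are forward. Let $o_j$ be its vertex in layer $j$ that serves read $j$, and let $a_j=\operatorname{dist}(j,S^*)$. Put $o_0=p_0$. Read $j$ is *below* an edge if the root path of $o_j$ uses that edge.

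Let $\Pi_0=\{p_0\}$. For $m\in M$, let $\Pi_m$ be the part of the root path of $o_m$ that is not used by earlier marked reads. These paths are edge-disjoint, and $\Pi_s$ lies in layers at most $s$.

*Routes.* Fix $j$. Let $f_j$ be the last vertex on the root path of $o_j$ that lies in $\bigcup_{s<j}\Pi_s$. Let $s$ be the first depot with $f_j\in\Pi_s$, and let $\pi_j$ be the path from $f_j$ to $o_j$. No marked read earlier than $j$ is below the first edge of $\pi_j$.

If some marked read is below that edge, let $m\ge j$ be the first one and put $Y_j=\Pi_m$. This path starts at $f_j$. Otherwise put $Y_j=\pi_j$.

In both cases $Y_j$ meets layers $s$ and $j$. The tail of $j$ is the part of $Y_j$ between its first vertices in these two layers. The sweep goes from $p_s$ to $o_s$. It then follows the projections onto layer $s$ of $\Pi_s$, back to $f_j$, and of $Y_j$, up to the anchor. The span is at most $2\operatorname{len}(Y_j)+\operatorname{len}(\pi_j)+a_j$.

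*Capacities.* Buy $S^*$ for the tails. In each depot layer $s$, buy the edge $p_so_s$, the projection of $\Pi_s$, and the projection of the union of the paths $Y_j$ with depot $s$, all with multiplicity.

An edge of $S^*$ belongs to such a union for at most one depot. If it lies on some $\Pi_m$, the depot is determined by the first vertex of $\Pi_m$. Otherwise the depot is determined by the edge's nearest ancestor in $\bigcup_s\Pi_s$. The capacities therefore cost at most $3\operatorname{len}(S^*)+\sum_{m\in M}a_m$.

*Spans.* A marked read $j$ has $Y_j=\pi_j=\Pi_j$. The spans of marked reads thus also sum to at most $3\operatorname{len}(S^*)+\sum_{m\in M}a_m$.

For the other reads, fix an edge $e$ and count the reads $j$ with $e\in Y_j\cup\pi_j$. There are two kinds.

- Read $j$ is below $e$. Then no earlier marked read is below $e$. The expected number of such reads is at most $D$.
- Read $j$ is not below $e$. Then $Y_j=\Pi_m$, where $m$ is the first marked read below $e$. Also $j<m$, and $j$ is below the first edge of $\Pi_m$.

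To count the second kind, condition on $m$. This concerns only marks of reads below $e$. List the reads that precede $m$ and are not below $e$, according to the vertex where their root path leaves the root path of $e$, deepest first. Those below the first edge of $\Pi_m$ form a prefix of this list, and all of them are unmarked. Their expected number is at most $D$.

The unmarked reads thus contribute at most $6\operatorname{len}(S^*)+\sum_ja_j/D$ in expectation. Since $\mathbb E\sum_{m\in M}a_m=\sum_ja_j/D$, the lemma follows. ∎

From now on we fix $M$ and an optimal fractional solution. Let $R_j$ be four times the expected span for $j$, so that $\sum_jw_jR_j\le4Z$. Let $s_j$ be a median of the depot of $j$'s route.

A route of span at most $R_j$ is *early* if its depot is at most $s_j$, and *late* if its depot is at least $s_j$. By Markov's inequality, each kind has probability at least $1/4$. The anchor of such a route is at a node within distance $R_j$ of $v_j$.

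### 4.3 Building a skeleton

We use the arborescence packing theorem of Bang-Jensen, Frank and Jackson [5], in the polynomial-time form of Post and Swamy [19]. Applied to both orientations of every edge, it gives the following.

**Fact A.** *Given a rooted undirected graph with rational capacities $z$, one can compute in polynomial time a distribution on polynomially many trees containing the root with two properties. Each edge $e$ appears with probability at most $2z_e$. Each other vertex $v$ appears with probability at least $\min\{1,\kappa_v\}$, where $\kappa_v$ is the capacity of a minimum cut between $v$ and the root.*

**Lemma 4.3.** *Let $M\subseteq Q\subseteq J$. One can compute a plan $S$ of expected length $O(Z+\sum_{q\in Q}R_q)$ with the following property. For every $q\in Q$, the plan contains $p_q$, and in every layer $t\in[s_q,q]$ it has a vertex $(i,t)$ with $d(i,v_q)\le2R_q$.*

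*Proof.* Let $\xi_{qs}$ be the probability that the route of $q$ is early and has depot $s$. If $\xi_{qs}>0$, there is a forward path of length at most $2R_q$ from $(v_q,s)$ to $p_q$, through the anchor and tail of such a route. Call it a *post* of $q$ from layer $s$. We build a plan containing a post of every $q\in Q$. This suffices, since $\xi_{qs}>0$ implies $s\le s_q$.

*Chains.* A *chain* has a layer $s$, an *origin*, and a list of *members* $q\in Q$, each with $\xi_{qs}>0$. The origin is either the depot $s$, or a read whose post has already been bought and meets layer $s$.

The cost of a chain is the sum of the distances between the nodes of consecutive elements, plus fees. A depot origin has no fee. Every other element $q$ has fee $2R_q$. We maintain a weighted family of chains in which each read of $Q$ without a post is a member with total weight at least 1. Let $\Phi$ be the weighted cost of the family.

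To start, consider a depot layer $s$. For each $q\in Q$, extend the sweeps of its early routes with depot $s$ from their anchors to $v_q$. This adds capacity of cost at most $\xi_{qs}R_q$, and makes the minimum cut between $v_s$ and $v_q$ at least $\xi_{qs}$.

Apply Fact A and traverse each tree in preorder to obtain a chain with origin $s$. Remove surplus memberships so that $q$ has weight exactly $\xi_{qs}$ in layer $s$. This splits at most one chain per pair $(q,s)$. Finally multiply all weights by 4. The initial cost is $\Phi_0=O(Z+\sum_{q\in Q}R_q)$.

*One round.* For each read $q\in Q$ without a post, take a weighted median of the layers of the chains in which it is a member. Then do the following.

1. Sample each chain independently, with probability six times its weight, capped at 1. For a sampled chain, buy the horizontal path through its elements. If its origin is not a depot origin, also connect it to its post, which the fee pays for.
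2. If $q$ is a member of a sampled chain at or below its median, buy a post of $q$ from that chain's layer. This fails to happen with probability at most $e^{-3}$.
3. Delete each $q$ from the chains strictly below its median, and double all weights.
4. In each chain, make every maximal run of members without posts into a new chain. Its origin is the element preceding the run. Discard everything else.

The new origins are valid. If $q$ has just received a post and remains in a chain of layer $s$ after step 3, then its post starts in a layer at most $s$ and ends in layer $q>s$. The weight condition also persists.

Step 1 costs at most $6\Phi$ in expectation. Step 3 does not depend on the sample, and at most doubles $\Phi$. A link survives step 4 only if its later element has no post. A fee survives only if its element or the next one is a member without a post. The expected new cost is therefore at most $4e^{-3}\Phi<\Phi/2$.

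All rounds together cost at most $12\Phi_0$ in expectation, and the posts cost at most $2\sum_qR_q$. The number of memberships never increases, and the expected number of rounds is $O(\log(|Q|+2))$.

It remains to check that the result is a plan. Order the sampled chains by layer, and within a layer by round. Each of them starts from $p_0$, or from a post that begins on a preceding chain. For a depot origin $s>0$, the post of $s$ begins in a lower layer. For any other origin, the post was bought in an earlier round and begins in the same or a lower layer. Forward reachability follows by induction. ∎

Let $Q'$ contain each read independently with probability $1/D$, using fresh randomness. The *skeleton* $S$ is the plan of Lemma 4.3 for $Q=M\cup Q'$. Its expected length is $O(Z)$.

### 4.4 The skeleton is close to the late routes

For a vertex $b$ of $G$, let $\operatorname{src}(b)$ be a $\delta$-nearest vertex of $S$ among those in layers at most $\tau(b)$. Put $g(b)=\delta(\operatorname{src}(b),b)$. If $\tau(b)\le\tau(b')$, then $g(b')\le g(b)+\delta(b,b')$. Define
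$$\Gamma_j=\sum_{\text{late routes }\rho\text{ of }j}\Pr[\rho]\cdot g(\text{anchor of }\rho).$$

**Lemma 4.4.** $\mathbb E\sum_j\Gamma_j/D=O(Z)$.

*Proof.* Fix a depot $s$. Let $\xi'_{js}$ be the probability that the route of $j$ is late and has depot $s$, and let $J_s=\{j:\xi'_{js}>0\}$. Every $j\in J_s$ satisfies $s_j\le s<j$. For $j\in J_s$ put
$$F_j=\min\Big\{d(v_j,v_s),\ \min_{q\in Q'\cap J_s,\ q\ne j}\big(d(v_j,v_q)+2R_q\big)\Big\}.$$
By Lemma 4.3, each late route of $j$ with depot $s$ has $g(\text{anchor})\le R_j+F_j$. The terms $R_j$ contribute at most $4Z$ in total.

Since $F_j$ is independent of whether $j\in Q'$,
$$\mathbb E\sum_{j\in J_s}\xi'_{js}F_j/D=\mathbb E\sum_{j\in Q'\cap J_s}\xi'_{js}F_j.$$
On the right, the terms with $F_j\le8R_j$ sum over all depots to at most $8\,\mathbb E\sum_{j\in Q'}R_j\le32Z$.

Call the other $j\in Q'\cap J_s$ *remote*. Distinct remote reads $j,q$ satisfy $F_j\le d(v_j,v_q)+F_q/4$ and the symmetric inequality. Hence $\frac38(F_j+F_q)\le d(v_j,v_q)$. The functions
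$$\varphi_j(i)=\max\{0,\tfrac38F_j-d(i,v_j)\}$$
therefore have disjoint supports, and $\sum_j|\varphi_j(i)-\varphi_j(i')|\le d(i,i')$ for all nodes $i,i'$.

A late sweep of a remote read $j$ starts at distance at least $F_j$ from $v_j$ and ends within distance $F_j/8$. Along it, $\varphi_j$ increases by at least $F_j/4$. The capacity constraints now give
$$\sum_{j\text{ remote}}\xi'_{js}F_j\le4\sum_{e\text{ in layer }s}\operatorname{len}(e)z_e.$$
Summed over the depots, this is at most $4Z$. ∎

Let $r_j$ be the least power of two that is at least $4(R_j+8\Gamma_j)$. Then $\mathbb E\sum_jr_j/D=O(Z)$. It remains to enlarge $S$ cheaply so that each read $j$ is served within distance $O(r_j)$.

### 4.5 A fractional cover by extensions

For a vertex $x$ of $S$ and a budget $B\ge0$, let $\operatorname{top}(x,B)$ be the highest layer that contains a vertex within $\delta$-distance $B$ of $x$. The *extension* $(x,B)$ is a shortest forward path from $x$ to that layer. By Lemma 4.1 its length is at most $B$. It meets every layer from $\tau(x)$ to $\operatorname{top}(x,B)$, and adding it to a plan containing $S$ gives a plan.

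For each vertex $b$ of $G$, define an interval and a weight by
$$I_b=\big[\tau(\operatorname{src}(b)),\ \operatorname{top}(\operatorname{src}(b),2g(b))\big],\qquad y_b=\sum_{e\ni b}z_e\min\{1,\operatorname{len}(e)/g(b)\}.$$
The minimum is taken to be 1 if $g(b)=0$. Each edge has two ends, so
$$\sum_bg(b)\,y_b\le2Z.\tag{4.1}$$
Call $b$ *useful* for $j$ if $j\in I_b$ and $\delta(\operatorname{src}(b),p_j)\le r_j$.

**Lemma 4.5.** *For every read $j$, the weights $y_b$ of the useful vertices sum to at least $1/24$.*

*Proof.* With probability at least $1/8$, the route of $j$ is late and its anchor $u$ satisfies $g(u)\le8\Gamma_j$. Fix such a route. Let $b_0,\dots,b_k$ be its vertices, and let $\ell_i$ be its length from $b_i$ to $b_k$.

The depot vertex $b_0$ lies in $S$, so $g(b_0)=0<2\ell_0$. Let $i^*$ be the last index with $g(b_{i^*})<2\ell_{i^*}$. Then $i^*<k$. For every $i>i^*$,
$$2\ell_i\le g(b_i)\le g(b_{i^*})+\ell_{i^*}\le3\ell_{i^*}.$$
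The upper bound gives
$$\sum_{i>i^*}\min\{1,\operatorname{len}(b_{i-1}b_i)/g(b_i)\}\ge1/3.\tag{4.2}$$

We claim that each $b_i$ with $i>i^*$ is useful. Its source lies in a layer at most $j$. The source is also within distance $g(b_i)+\ell_i\le2g(b_i)$ of $b_k$, which lies in layer $j$. Hence $j\in I_{b_i}$.

If $b_i$ is on the tail, then $g(b_i)\le g(u)+R_j$. If it is on the sweep, it lies in the layer of $u$, and so $g(b_i)\le g(u)+\ell_i\le g(u)+g(b_i)/2$. In both cases $g(b_i)\le2(g(u)+R_j)$. Therefore
$$\delta(\operatorname{src}(b_i),p_j)\le\tfrac32g(b_i)+R_j\le4(g(u)+R_j)\le r_j,$$
which proves the claim.

Now sum (4.2) over these routes, weighted by their probabilities. The expected number of traversals of $e$ is at most $z_e$, and the lemma follows. ∎

### 4.6 Rounding the cover

We build nested nets on the vertices of $S$ in the metric $\delta$, one for each power of two $r$. For small $r$, the net $N_r$ contains all vertices. Otherwise $N_r$ is a maximal subset of $N_{r/2}$ with pairwise distances at least $r$. Attach each point of $N_{r/2}$ to a nearest point of $N_r$.

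The *$r$-cell* of a point of $N_r$ consists of the vertices whose attachments lead to it. They are all within distance $2r$ of that point. The cells form a laminar family, so we can order the vertices of $S$ to make every cell an interval.

Call read $j$ *crowded* if at least 32 points of $N_{r_j}$ are within distance $3r_j$ of $p_j$. For each $r$, choose a maximal set $X_r$ of points $p_j$ of crowded reads with $r_j=r$, subject to pairwise distances greater than $8r$. The next lemma shows that the length of the skeleton pays for the crowded regions of all scales at once.

**Lemma 4.6.** $\sum_rr|X_r|\le5\operatorname{len}(S)$.

*Proof.* Regard the edges of $G$ as segments, and extend $\delta$ to their points as the path metric. Let $H(\epsilon)$ be the infimum of the sum of diameters over all finite covers of $S$ by sets of diameter at most $\epsilon$. The function $H$ is nonincreasing, and $0\le H\le\operatorname{len}(S)$.

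Fix $r$ and a cover by sets of diameter at most $r/4$. For $p\in X_r$, take 32 points of $N_r$ within distance $3r$ of $p$. Since $S$ is connected, from each such point $c$ we can follow a path in $S$ until the distance from $c$ first equals $r/4$.

The sets meeting this arc have total diameter at least $r/4$, because the 1-Lipschitz function $\delta(c,\cdot)$ maps the arc onto $[0,r/4]$. Different arcs are at least $r/2$ apart, so no set meets two of them. The sets meeting the 32 arcs thus have total diameter at least $8r$.

All these sets lie in the ball of radius $3.5r$ about $p$. Replace them by that ball, which saves at least $r$. The balls of different points of $X_r$ are disjoint, so all the replacements can be made together. This proves
$$r|X_r|\le H(r/4)-H(8r).$$
Summed over the powers of two, the right side telescopes to at most $5\operatorname{len}(S)$. ∎

**Crowded reads.** Assign each crowded read $j$ with $r_j=r$ to a point of $X_r$ within distance $8r$ of $p_j$. By Lemma 4.5, the read has a vertex $x_j\in S$ with $\tau(x_j)\le j$ and $\delta(x_j,p_j)\le r$.

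For each point of $X_r$, let $x$ be a vertex of lowest layer among the $x_j$ of its assigned reads. Buy the extension $(x,17r)$. Every assigned read $j$ has $\tau(x)\le j$ and $\delta(x,p_j)\le17r$. The extension therefore meets layer $j$ within distance $34r$ of $p_j$. By Lemma 4.6, these extensions have total length $O(\operatorname{len}(S))$.

**The other reads.** We use the following theorem of Chan, Grant, Könemann and Sharpe [9], which extends work of Varadarajan [21].

**Fact B.** *Consider a weighted set cover instance. Suppose that for every subfamily of $m$ sets and every $k\ge1$, the elements lying in exactly $k$ of these sets have $O(mk)$ distinct membership patterns. Then a randomized polynomial-time algorithm rounds any fractional cover to a cover whose expected cost is larger by at most a constant factor.*

If $j$ is not crowded, the sources of its useful vertices lie in at most 31 of the $r_j$-cells. By Lemma 4.5, one of these cells, $C_j$, accounts for weight at least $1/744$. Its net point is within distance $3r_j$ of $p_j$.

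Form a set cover instance whose elements are the reads that are not crowded. Each vertex $b$ gives a set of cost $g(b)$, which contains $j$ if $\operatorname{src}(b)\in C_j$ and $j\in I_b$. The vector $744y$ is a fractional cover. By (4.1) its cost is $O(Z)$.

To check the hypothesis of Fact B, order any $m$ of the sets by their sources, using the order in which cells are intervals. The sets containing $j$ are consecutive among those whose interval $I_b$ contains $j$. Move through time, inserting and deleting the $m$ intervals one at a time. Each of the $2m$ operations creates at most $k$ new blocks of $k$ consecutive sets. There are thus at most $2mk$ patterns.

Fact B gives a cover of expected cost $O(Z)$. For each $b$ in it, buy the extension from $\operatorname{src}(b)$ with budget $2g(b)$. Also buy those with budgets $g(b),g(b)/2,\dots$, stopping when the budget falls below $\min_jr_j$. Their total length is at most $4g(b)$.

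Suppose that $b$ covers $j$, and put $x=\operatorname{src}(b)$. Then $\tau(x)\le j$ and $\delta(x,p_j)\le5r_j$, so $\operatorname{top}(x,5r_j)\ge j$. If $2g(b)\le10r_j$, the first extension meets layer $j$, because $j\in I_b$. Otherwise one of the budgets lies in $[5r_j,10r_j]$, and that extension meets layer $j$. In both cases the read is served within distance $15r_j$.

### 4.7 Putting it all together

The final plan is the skeleton together with the extensions. Given $M$, its expected length is $O(Z)$. Its reads cost at most $34\sum_jr_j/D$, which is $O(Z)$ in expectation. By Lemma 4.2 the expected total is $O(W^*)$. Only polynomially many scales and budgets occur, so all steps take polynomial expected time. This proves Theorem 2. ∎

## 5 Generalizations

We first add writes, and then replace the prices by capacities shared among many objects.

### 5.1 Writes

A schedule $\sigma$ for one object consists of its sets $A_0,\dots,A_T$, which may contain only nodes of positive size. Let $c(\sigma)$ be its transfer, read and write cost. Let $\lambda(\sigma)=\sum_{t\ge1}\sum_{i\in A_t}\lambda(i,t)$ be its storage price.

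**Theorem 3.** *For one object with a single initial copy and arbitrary positive prices, a randomized algorithm with polynomial expected running time finds a schedule whose expected value of $c(\sigma)+\lambda(\sigma)$ is within a constant factor of the minimum.*

*Proof.* Divide the writes, in time order, into blocks of $D$. From each complete block choose one write uniformly at random as a *barrier*. The barriers cut time into *phases*, each with at most $2D$ writes. A phase includes its closing barrier. Its root is the point $(v_t,t)$ of the preceding barrier, or the initial copy for the first phase.

In each phase, treat all requests other than the closing barrier as reads, and apply Theorem 2. Discard the layers after the phase. Add a shortest forward path from the root to the point of the closing barrier, or to layer $T$ in the last phase.

*These plans are cheap.* An optimal schedule yields a plan for each phase. Take its vertical edges and transfer edges in the phase, together with the update trees of the adjacent barriers, each in the barrier's layer. This plan reaches the point of the closing barrier, or layer $T$. It serves each request at no more than its original cost.

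Each write is a barrier with probability at most $1/D$. The expected total length of the barriers' trees is thus at most the optimal schedule's write cost. So the expected total cost of these plans is at most three times the optimum. The expected total cost of our plans, including the added paths, is within a constant factor of that.

*They give a cheap schedule.* Let $A_t$ be the set of nodes whose vertical edge into layer $t$ belongs to the plan of the phase containing $t$. This set is nonempty. The vertical edges pay for storage.

The horizontal edges in layer $t-1$ connect $A_t$ to $A_{t-1}$, using the plans of both phases if $t-1$ is a barrier. They therefore pay for the transfers.

For a request at time $t$ and its phase's plan $S$, the distance $d(v_t,A_t)$ is at most $\operatorname{dist}(t,S)$ plus the length of the horizontal edges of $S$ in layer $t$. Different requests have different layers, so the reads are paid for.

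Finally, the projection of $S$ onto $\mathcal N$ is connected and contains $A_t$. A write therefore costs at most $(\operatorname{len}(S)+\operatorname{dist}(t,S))/D$. The at most $2D$ writes of the phase cost at most twice the cost of $S$. ∎

### 5.2 Many objects with cache capacities

**Theorem 4.** *There is a randomized polynomial-time algorithm for the problem of Section 2 that, with probability at least $1/2$, returns a schedule of cost $O(\mathrm{OPT})$ in which every node $i$ has load $O(\mathit{Size}(i)+\log(nT))$ at all times. Nodes of size zero store nothing.*

*Proof.* Let $\hat c$ be the cost evaluated with minimum spanning trees, so that $c\le\hat c\le2c$. Repeat the algorithm of Theorem 3 with a time limit and keep the best result. This gives a polynomial-time oracle that, except with negligible probability, returns $\sigma$ with
$$\hat c(\sigma)+\lambda(\sigma)\le\beta\min_{\sigma'}\big(c(\sigma')+\lambda(\sigma')\big),$$
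where $\beta$ is an absolute constant.

If leaving the initial placement unchanged costs nothing, we do so. Otherwise OPT lies between $\min_{i\ne i'}d(i,i')/D$ and the cost of that schedule. We try all relevant powers of two $B$, and keep the cheapest result that meets the load bound below. It suffices to analyze the trial with $\mathrm{OPT}\le B\le2\,\mathrm{OPT}$.

Use a variable $x_{\alpha\sigma}\ge0$ for each object $\alpha$ and each schedule $\sigma$ of it. Minimize $\theta\ge0$ subject to
$$\sum_\sigma x_{\alpha\sigma}=1\quad(\alpha\in\Psi),\qquad\sum_{\alpha,\sigma}\hat c(\sigma)x_{\alpha\sigma}\le\theta B,$$
$$\sum_{\alpha,\sigma:\ i\in A_t}x_{\alpha\sigma}\le\theta\,\mathit{Size}(i)\quad(\mathit{Size}(i)>0,\ 1\le t\le T).$$
The dual maximizes $\sum_\alpha\psi_\alpha$ over $\psi$ and $\omega,\lambda\ge0$, subject to
$$\omega B+\sum_{i,t}\mathit{Size}(i)\lambda(i,t)\le1,\qquad\psi_\alpha\le\omega\hat c(\sigma)+\lambda(\sigma)\quad\text{for all }\alpha,\sigma.$$

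Run the ellipsoid method on the dual with the added constraint $\sum_\alpha\psi_\alpha\ge2\beta+1$. Suppose a candidate point satisfies this constraint, the normalization and nonnegativity. Raise $\omega$ and all $\lambda(i,t)$ to positive values, keeping the normalizing sum at most 2. Call the oracle for each object with prices $\lambda/\omega$. Comparing with an optimal feasible schedule, the returned schedules $\sigma_\alpha$ satisfy
$$\sum_\alpha\big(\omega\hat c(\sigma_\alpha)+\lambda(\sigma_\alpha)\big)\le\beta\Big(\omega B+\sum_{i,t}\mathit{Size}(i)\lambda(i,t)\Big)\le2\beta.$$
So one of them gives a constraint violated by the candidate.

The ellipsoid method thus proves infeasibility using polynomially many schedules. By duality, the primal restricted to these schedules has a solution with $\theta<2\beta+1$, which we compute.

Choose a schedule for each object independently according to $x$. With probability at least $7/8$, the total cost is at most $8\theta B$. Each load at a time $t\ge1$ is a sum of independent indicators with mean at most $\theta\,\mathit{Size}(i)$. By the Chernoff bound, it exceeds
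$$6\theta\,\mathit{Size}(i)+\log_2(8nT)$$
with probability at most $1/(8nT)$. A union bound over nodes and times completes the proof. ∎

## 6 Concluding remarks

For caches of size at least $\log(nT)$, Theorems 1 and 4 show that a constant approximation ratio is attainable with a constant factor more space, and is not attainable with the original space unless P = NP.

Three questions remain. We do not know whether the additive term $\log(nT)$ can be removed for small caches. We do not know whether space $(1+\varepsilon)\mathit{Size}(i)$ suffices for large caches. Finally, we have not determined the best ratio with exact cache sizes, for which Theorem 1 gives only a lower bound. In particular, a constant ratio with exact sizes may still be possible for $D=1$.

## References

[1] B. Awerbuch, Y. Bartal, and A. Fiat. Competitive distributed file allocation. In *STOC*, 1993.

[2] B. Awerbuch, Y. Bartal, and A. Fiat. Distributed paging for general networks. *Journal of Algorithms*, 28:67–104, 1998.

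[3] I. D. Baev and R. Rajaraman. Approximation algorithms for data placement in arbitrary networks. In *SODA*, 2001.

[4] I. Baev, R. Rajaraman, and C. Swamy. Approximation algorithms for data placement problems. *SIAM Journal on Computing*, 38, 2008.

[5] J. Bang-Jensen, A. Frank, and B. Jackson. Preserving and increasing local edge-connectivity in mixed graphs. *SIAM Journal on Discrete Mathematics*, 8, 1995.

[6] Y. Bartal, A. Fiat, and Y. Rabani. Competitive algorithms for distributed data management. *Journal of Computer and System Sciences*, 51:341–358, 1995.

[7] T. Bosman and N. Olver. Improved approximation algorithms for inventory problems. In *IPCO*, 2020. arXiv:1912.00101.

[8] R. Carr and S. Vempala. Randomized metarounding. *Random Structures and Algorithms*, 20, 2002.

[9] T. M. Chan, E. Grant, J. Könemann, and M. Sharpe. Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. In *SODA*, 2012.

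[10] S. R. Etesami. An improved $(1+2e)$-approximation algorithm for metric data placement. arXiv:2611.13224, 2026.

[11] U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 45, 1998.

[12] A. Gupta, A. Kumar, and T. Roughgarden. Simpler and better approximation algorithms for network design. In *STOC*, 2003.

[13] P. W. Jones. Rectifiable sets and the traveling salesman problem. *Inventiones Mathematicae*, 102, 1990.

[14] M. Korupolu, C. G. Plaxton, and R. Rajaraman. Placement algorithms for hierarchical cooperative caching. In *SODA*, 1999.

[15] C. Krick, H. Räcke, and M. Westermann. Approximation algorithms for data management in networks. *Theory of Computing Systems*, 36, 2003.

[16] R. Krishnaswamy, S. Li, and S. Sandeep. Constant approximation for $k$-median and $k$-means with outliers via iterative rounding. In *STOC*, 2018.

[17] T. J. Laakso. Ahlfors $Q$-regular spaces with arbitrary $Q>1$ admitting weak Poincaré inequality. *Geometric and Functional Analysis*, 10, 2000.

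[18] V. Nagarajan and C. Shi. Approximation algorithms for inventory problems with submodular or routing costs. *Mathematical Programming*, 160, 2016.

[19] I. Post and C. Swamy. Linear programming-based approximation algorithms for multi-vehicle minimum latency problems. In *SODA*, 2015.

[20] C. Swamy. Improved approximation algorithms for matroid and knapsack median problems and applications. *ACM Transactions on Algorithms*, 12, 2016.

[21] K. Varadarajan. Weighted geometric set cover via quasi-uniform sampling. In *STOC*, 2010.
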